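# Limits of Convex Multi-Rate Control: from Tracking Accuracy to Travel Time for Wheeled Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-rate architectures for navigation pair a linear model predictive planner with a fast tracking controller. We determine, up to constant factors, how fast such a pair can move a unicycle with bounded speed, yaw rate and accelerations. A planner is any convex set of reference trajectories that is closed under a time shift $P\le1$ and whose members can all be tracked with position error $\varepsilon\le1$. If it must follow every sequence of adjacent grid cells on a fixed schedule, the least time per cell has order $1/(\sqrt\varepsilon+P^3)$. If it must also predict the heading within one radian, the order is $1/(\varepsilon+P^3)$. The lower bounds hold for planning models of any dimension and for trackers that know the whole reference in advance. They are attained by time-invariant linear models with causal trackers, one of which has no position error. We also show that the fixed compact error tube of Rosolia, Singletary and Ames, if valid at all headings, forces every linear time-varying planner for this robot to stand still.

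## I. Introduction

Layered controllers obtain their guarantees from contracts between layers. In the architecture of Rosolia, Singletary and Ames [1], a decision maker selects grid cells, a Model Predictive Controller (MPC) plans a motion with a linear model, and a Control Barrier Function (CBF) keeps the robot near the plan. Two assumptions connect these layers. Every trajectory of the linear model can be tracked within a tube, and the linear model can reach the next cell in $N$ steps of length $T$. Each assumption is easy to meet alone. The design in [1] leaves open how small the tube and the travel time $NT$ can be together.

In this work, we answer this question up to constant factors for wheeled robots, the application of [1]. We optimize over the planning model, its dimension and constraints, the shape of the tube, and the tracker. What we keep is the convexity of the planner and the requirement that all of its trajectories be trackable. The answer depends on the tracking error and on the period with which the planner's model and constraints repeat. A short period turns out to be a handicap.

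### A. Related Work

Planner–tracker pairs with certified error have been designed with CBFs [1], [2], reachability analysis [3], Bézier curves [4] and simulation functions [5], [6]. A general framework is given in [7]. These works certify a chosen planning model and do not bound the performance of the best one.

For a unicycle, controlling a point at distance $\varepsilon$ from the axle gives a single-integrator planner with speed of order $\varepsilon$ [8]. Dynamic feedback linearization gives a double integrator, but it is singular at zero speed [9]. A recent relaxation passes through this singularity, with an analysis that omits input bounds [10]. One might hope that higher-order models do better still. We show that, for short periods, they gain at most a constant factor.

Three kinds of negative results are close to ours. Nonholonomic complexity [11] measures the cost of approximating a given infeasible path, whereas here the designer chooses the paths. Obstructions to linear Koopman models [12], [13] concern the response to the plant's own input, whereas a planner has separate inputs and is assisted by a tracker. Topological obstructions to safety [14], [15] apply to sets with nonzero Euler characteristic and give no rates. We know of no earlier speed limit that holds for all convex planners.

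### B. Contribution

We make three contributions. First, we show that the tube of [1] has to be generalized. For a vehicle that rolls without slipping, a fixed compact set of state errors that is invariant at all headings makes the planned position constant (Proposition 1).

Second, we allow arbitrary tubes and prove lower bounds on the time per cell (Theorems 1 and 2). They apply to convex planners of period $P\le1$ that follow every cell sequence on schedule and whose references are all trackable within $\varepsilon\le1$:

| The planner predicts | Bounded velocities | Bounded velocities and accelerations |
|---|---|---|
| position | $1/(\sqrt\varepsilon+P)$ | $1/(\sqrt\varepsilon+P^3)$ |
| position, and heading within one radian | $1/(\varepsilon+P)$ | $1/(\varepsilon+P^3)$ |

The robot itself needs only constant time per cell, so the loss is unbounded as $\varepsilon,P\to0$.

Third, we match every entry with a time-invariant linear planner. The terms in $P$ are attained by a model with ten states whose admissible position trajectories the robot can follow exactly.

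The bounds do not cover a model that is relinearized around the current plan, since the resulting references need not form a convex set. The experiments in [1] use relinearization, while its proofs assume a known sequence of matrices.

Sections II and III fix the notation and the problem. Section IV treats fixed tubes and presents the constructions, and Section V proves the lower bounds. Section VI draws the consequences for MPC design.

## II. Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\mathbf e_1,\mathbf e_2$ for the standard basis of $\mathbb R^2$. We set $h(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. The letter $C$ denotes a universal positive constant that may change between formulas.

**Averaging:** For $H>0$, define
$$\Lambda_H(t)=H^{-1}\max\{0,1-|t|/H\},\qquad D_Hf(t)=f(t+H)-2f(t)+f(t-H).$$
The kernel $\Lambda_H$ is even and has integral one, so convolving a quadratic with it changes the quadratic only by a constant. For continuous $f$,
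$$(\Lambda_H*f)''=H^{-2}D_Hf,\qquad \int|\dot\Lambda_H|=2/H. \tag{1}$$
If $H$ is an integer multiple of $P$, piecewise linear interpolation gives
$$\Lambda_H(t)=\sum_{|jP|<H}P\Lambda_H(jP)\,\Lambda_P(t-jP). \tag{2}$$
The weights $P\Lambda_H(jP)$ are nonnegative, and integrating (2) shows that they sum to one.

## III. Problem Formulation

This section defines the robot, the planners and the quantity to be optimized.

**System Model:** The position $p\in\mathbb R^2$ and the heading $\theta\in\mathbb R$ obey
$$\dot p=v\,h(\theta),\qquad \dot\theta=\omega,\qquad |v|\le1,\quad|\omega|\le1. \tag{3}$$
We consider two actuation orders. For $m=1$, the signals $v,\omega$ are measurable. For $m=2$, they are also Lipschitz with $|\dot v|,|\dot\omega|\le1$. A solution satisfying these bounds is a *motion*. By rescaling time, other fixed bounds affect only the constants in our theorems.

**Environment Model:** The cells are unit squares centered at the points of $\mathbb Z^2$. An *itinerary* is a sequence $c_0=0,c_1,c_2,\dots$ in $\mathbb Z^2$ with $|c_{j+1}-c_j|=1$. It represents the commands of the decision maker.

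**Planner Model:** A *position planner* is a set $\mathcal R$ of continuous references $r:[0,\infty)\to\mathbb R^2$. Throughout, $0<P\le1$ and $0\le\varepsilon\le1$.

**Assumption A1 (convexity and period).** The set $\mathcal R$ is convex, and $r\in\mathcal R$ implies $r(\cdot+P)\in\mathcal R$.

**Assumption A2 (tracking).** For every $r\in\mathcal R$, some motion satisfies $|p(t)-r(t)|\le\varepsilon$ for all $t\ge0$.

**Assumption A3 (transit time $\tau$).** For every itinerary, some $r\in\mathcal R$ satisfies $|r(t)-c_j|\le3$ for all $j\ge0$ and $t\in[j\tau,(j+1)\tau]$.

A *pose planner* is a set of continuous pairs $(r,\varphi)$, where $\varphi$ is a real-valued planned heading. Assumption A1 then applies to the pairs, and the motion in A2 must also satisfy $|\theta(t)-\varphi(t)|\le1$.

**Remark 1.** The motion in A2, including its initial state, may depend on the whole reference. The reference in A3 may depend on the whole itinerary and need never stop. The lower bounds use only the first 260 moves of an itinerary.

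**Objective:** We seek the infimum $\tau_{\rm pos}(\varepsilon,P)$ of $\tau$ over position planners satisfying A1–A3, and its analogue $\tau_{\rm pose}(\varepsilon,P)$ for pose planners.

**Navigation Example:** The planning model of [1] has the form
$$\dot{\bar x}=A_i\bar x+B_iu(iT)\ \text{ on }[iT,(i+1)T),\qquad u(iT)\in\mathcal U,\quad \bar x(iT)\in\bar{\mathcal X}, \tag{4}$$
and $r,\varphi$ are coordinates of $\bar x$. For convex $\mathcal U$ and $\bar{\mathcal X}$, its solutions satisfy A1 with $P=T$ if the matrices are constant. If they repeat every $\ell$ steps, then $P=\ell T$.

Assumption A2 reflects the fact that the tracking certificate in [1] covers all admissible planner inputs. The cell constraints and the cost only select among these references. The MPC in [1] may also reset $\bar x$, but its feasibility proof continues the old plan without a reset. References without resets must therefore be trackable.

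**Remark 2.** The equations of the Segway are not listed in [1]. Our statements about it assume that the planned point obeys $\dot p=v\,h(\theta)$, as the midpoint of the axle does. Further dynamics, such as pitch, only restrict the motions and so preserve the lower bounds. For a planned point within distance $\varepsilon'$ of the midpoint, those bounds hold with $\varepsilon+\varepsilon'$ in place of $\varepsilon$.

**Strategy Overview:** By averaging shifted references, we find one whose mean velocity has size about $\tau^{-2}$ and turns through a right angle in unit time. The robot cannot turn that fast. It can shuffle sideways inside the tube at speed of order $\varepsilon$, which suggests $\tau^{-2}\le C\varepsilon$.

The difficulty is that averaging cannot remove a $P$-periodic ripple from the reference, and a ripple can also produce sideways motion. We therefore mix the turn with a small amount of a reference that cruises along a coordinate axis. Unless $\tau P^{2m-1}$ is bounded below, the robot must then point along that axis, and so must the ripple. Doing this for both axes gives a contradiction.

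## IV. Multi-Rate Architectures

We first explain why A2 replaces the tube of [1]. We then construct three planners and their trackers.

### A. Fixed Tubes

In [1], the full state error $x-\bar x$ is confined to a fixed set $\mathcal E$, which is an ellipsoid in the experiments. Proposition 1 of [1] derives its invariance from Assumption 1 of [1], which places no restriction on $\bar x$.

**Proposition 1.** *Let the state $x\in\mathbb R^{n_x}$ contain coordinates $p,\theta$ with $\dot p=v\,h(\theta)$, where $v$ is locally bounded and $\theta$ is continuous along trajectories. Let $\mathcal E\subset\mathbb R^{n_x}$ be nonempty and compact. Let $\bar{\mathcal X}$ be the product of a closed heading interval of length at least $2\pi$ and a set with nonempty interior.*

*Suppose that for every $\bar x(0)\in\bar{\mathcal X}$, constant $u\in\mathcal U$ and $e\in\mathcal E$, some trajectory from $\bar x(0)+e$ keeps $x-\bar x\in\mathcal E$ for a positive time, where $\dot{\bar x}=A\bar x+Bu$. Then the position components of $A\bar x+Bu$ vanish for all $\bar x\in\mathbb R^{n_x}$ and $u\in\mathcal U$.*

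**Proof:** We use the usual tangency argument for invariant sets [16]. Fix a unit vector $d\in\mathbb R^2$, the input $u$, and all coordinates of $\bar x(0)$ except its heading $\varphi$. The planned velocity component $F(\varphi)=d\cdot\dot r(0)$ is affine in $\varphi$.

Write $e_p,e_\theta$ for the position and heading parts of an error. Let $e^+$ maximize and $e^-$ minimize $d\cdot e_p$ over $\mathcal E$. Start with error $e^+$ at a heading $\varphi$ such that $d\cdot h(\varphi+e^+_\theta)=0$. Then $d\cdot(p(t)-p(0))=o(t)$. Since $d\cdot(p-r)$ cannot exceed its initial value, $F(\varphi)\ge0$. Similarly, $F(\varphi)\le0$ whenever $d\cdot h(\varphi+e^-_\theta)=0$.

Each of these two conditions defines a coset of $\pi\mathbb Z$, with at least two points in the heading interval. If the cosets coincide, $F$ has two zeros. Otherwise, a point with $F\le0$ lies strictly between two points with $F\ge0$. In both cases the affine function $F$ is identically zero.

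Hence the position components vanish on $\bar{\mathcal X}$. They are affine and $\bar{\mathcal X}$ has interior points, so they vanish everywhere. ∎

Proposition 1 applies to each pair $(A_i,B_i)$ separately. For such a vehicle, Assumptions 1 and 2 of [1] therefore cannot both hold with a compact tube that is small relative to a cell. Assumption A2 avoids the obstruction, because it lets the set of possible errors depend on the state and on time.

### B. Mid-Level Planning

The following planners have the form (4) with constant matrices, polyhedral constraints and $T=P$. Each moves from one cell center to the next, and concatenating these moves gives A3. For the first two we assume $\varepsilon>0$.

**Single Integrator:** Let
$$\dot r=u,\qquad \|u\|_1\le b:=\varepsilon/36. \tag{5}$$
A move takes $\lceil1/(bT)\rceil$ steps, so $\tau\le36/\varepsilon+1$.

**Double Integrator:** Let
$$\ddot r=u,\qquad\|u\|_1\le\alpha:=\varepsilon/1728,\qquad\|\dot r(iT)\|_1\le1/2. \tag{6}$$
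Put $K=\lceil1/(T\sqrt\alpha)\rceil$. Accelerating at rate $(KT)^{-2}$ for $K$ steps and braking for $K$ steps covers unit distance, at speed at most $\sqrt\alpha$. Hence $\tau\le84/\sqrt\varepsilon+2$.

**Resonant Planner:** This model combines steering by sinusoids [17] with the idea of a generalized hold [18]. Set
$$\nu=2\pi/T,\qquad\mu=\nu^{-m}/2,\qquad\beta=\nu^{1-m}/6.$$
The states are $r$ and four complex numbers $z_{jl}$, $j,l\in\{1,2\}$. With $\mathrm i$ the imaginary unit, let
$$\begin{aligned}\dot z_{jl}&=\mathrm i\,l\nu\,(z_{jl}-u_j),\qquad z_{jl}(iT)=0,\qquad|u_j|\le\beta,\\ \dot r_1&=\operatorname{Re}z_{11}-\operatorname{Im}z_{21},\\ \dot r_2&=\mu\left(-\operatorname{Im}z_{11}+\tfrac12\operatorname{Im}z_{12}+\tfrac12\operatorname{Re}z_{22}\right).\end{aligned}\tag{7}$$
Within a step, $z_{jl}=u_j(1-e^{\mathrm il\nu t})$, so the constraint $z_{jl}(iT)=0$ propagates for every input. Substitution gives
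$$\dot r=V(t)\,(1,\ \mu\sin\nu t),\qquad V(t)=u_1(1-\cos\nu t)+u_2\sin\nu t. \tag{8}$$
The line of travel at time $t$ is thus the same for all inputs.

One step displaces $r$ by $T(u_1,\mu u_2/2)$. A constant input therefore completes a unit move along either axis in $\lceil2/(\mu\beta T)\rceil$ steps. The samples lie on the segment between the two centers, and $|\dot r|\le1$, so A3 holds with
$$\tau\le24(2\pi/T)^{2m-1}+1.$$

### C. Low-Level Control

**Proposition 2.** *For $m\in\{1,2\}$, the planners (5), (6) and (7) satisfy A2 with causal trackers, when the robot's initial state is matched to the planner's. For (7), the position error is zero. With $\varphi\equiv0$, both (5) and (7) satisfy A2 as pose planners.*

**Proof:** In the first two cases it suffices to treat $m=2$.

*Case 1: planner (5).* The robot rests at $r(0)$ with heading zero until time $8$. During $[8j,8j+8]$, for $j\ge1$, it makes the displacement $\Delta=r(8j)-r(8j-8)$. To do so, it drives the signed distance $\Delta_1-\Delta_2$, turns to heading $\pi/4$, drives $\sqrt2\Delta_2$, and turns back. Each part is a rest-to-rest change of size at most one and takes at most two time units. The position error is at most $(8+8\sqrt2+16)b\le\varepsilon$, and $|\theta|\le\pi/4$.

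*Case 2: planner (6).* Suppose that $v\ge0$ and $\omega=0$. Write a target velocity as $w=v^*h(\theta^*)$, with $0\le v^*\le1$ and $|\theta^*-\theta|\le\pi$. The robot can turn monotonically to $\theta^*$ at constant speed and then change its speed to $v^*$. This takes at most $\pi+2<6$ time units and ends with $\omega=0$. During the maneuver,
$$|\dot p-w|^2=v^2+v^{*2}-2vv^*\cos(\theta-\theta^*)$$
does not increase.

Let $\eta=p-r$ and $\eta_j=\eta(24j)$. Start with $\eta_0=0$, $\omega=0$, $v\ge0$ and $\dot p(0)=\dot r(0)=:w_{-1}$. At time $24j$, perform the maneuver with target
$$w_j=\dot r(24j)-\eta_j/24,$$
and then hold this velocity. Taylor's formula gives, for $0\le t\le24$,
$$|\eta(24j+t)-(1-t/24)\eta_j|\le6|w_j-w_{j-1}|+288\alpha. \tag{9}$$
Suppose that $|\eta_l|\le864\alpha$ for all $l\le j$. Then $|w_j|\le\frac12+36\alpha\le1$ and $|w_j-w_{j-1}|\le24\alpha+72\alpha$. The right side of (9) is therefore at most $864\alpha$. This closes the induction and gives $|\eta|\le1728\alpha=\varepsilon$ at all times.

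*Case 3: planner (7).* Take $p(0)=r(0)$ and
$$\theta=\arctan(\mu\sin\nu t),\qquad v=V\sqrt{1+\mu^2\sin^2\nu t}.$$
By (8), $p=r$. The function $V$ vanishes at the sampling times, so it is Lipschitz, with $|V|\le3\beta$ and $|\dot V|\le2\beta\nu$. Hence $|v|\le6\beta\le1$, $|\omega|\le\mu\nu\le\frac12$ and $|\theta|\le1$. For $m=2$, we also have $|\dot v|\le4\beta\nu+\frac32\beta\le1$ and $|\dot\omega|\le\mu\nu^2+\mu^2\nu^2\le1$. ∎

## V. Performance Limits

We now show that these constructions are optimal up to constant factors. Fix the windows $I=[2,3]$ and $J=[1,4]$. For a reference $r$, define its *mean path*, *ripple* and *ripple size* by
$$q=\Lambda_P*r,\qquad\xi=r-q,\qquad\rho=\max_I|\xi|.$$
Both $q$ and $\xi$ are defined for $t\ge P$ and depend linearly on $r$.

Under A2 and A3, a straight itinerary makes the robot cover distance at least $16-6-2\varepsilon\ge8$ in time $16\tau$. Hence $\tau\ge\frac12$. We set
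$$H=P\lceil120\tau/P\rceil\in[120\tau,122\tau],\qquad\sigma=1/H. \tag{10}$$

Our first step shows that the designer cannot exclude awkward references.

**Proposition 3.** *Let A1–A3 hold. For all $y,z\in\mathbb R^2$ with $|y|,|z|\le2$, there is $r\in\mathcal R$ whose mean path satisfies*
$$\dot q(2)=\sigma y,\qquad\dot q(3)-\dot q(2)=\sigma^2z,\qquad|\ddot q|\le51\sigma^2\ \text{ on }J.$$

**Proof:** Take $w,a\in\mathbb R^2$ with $|w|,|a|\le27$. Define a curve $g$ by $g(0)=0$ and
$$\dot g(t)=\sigma w+\sigma^2a\,(t-H-2)\quad\text{on }[0,3H],$$
and keep it constant afterwards. Then $\|\dot g\|_1\le81\sqrt2\,\sigma\le1/\tau$.

We construct an itinerary with $\|c_j-g(j\tau)\|_1\le2$ by induction. Given $c_j$, the vector $g((j+1)\tau)-c_j$ has $\ell^1$ norm at most three. If this norm is at most one, any step works. Otherwise, step toward $g((j+1)\tau)$ along the coordinate of largest magnitude. This does not increase the norm, and it reduces the norm by one if the norm exceeds two.

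By A3, some $\gamma\in\mathcal R$ satisfies $|\gamma-g|\le3+2+1=6$. By A1, the reference
$$r(t)=\sum_{|jP|<H}P\Lambda_H(jP)\,\gamma(t+H-jP)$$
belongs to $\mathcal R$. By (2), its mean path is $q(t)=(\Lambda_H*\gamma)(t+H)$. For $t\in J$, this involves $\gamma$ only on $[1,2H+4]\subset[0,3H]$. Thus (1) gives
$$|\dot q(2)-\sigma w|\le12\sigma,\qquad|\ddot q-\sigma^2a|\le24\sigma^2\ \text{ on }J. \tag{11}$$

Let $\mathcal K\subset\mathbb R^4$ be the set of pairs $\big(\dot q(2)/\sigma,\ (\dot q(3)-\dot q(2))/\sigma^2\big)$ over all references with $|\ddot q|\le51\sigma^2$ on $J$. This set is convex. With $\mathcal B$ the product of two unit discs, (11) shows that $27\mathcal B\subset\mathcal K+24\mathcal B$.

Comparing support functions, as in Rådström's cancellation argument [19], shows that the closure of $\mathcal K$ contains $3\mathcal B$. A convex set in $\mathbb R^4$ contains the interior of its closure, so $2\mathcal B\subset\mathcal K$. ∎

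Next, we transfer the no-slip condition $n(\theta)\cdot\dot p=0$ to the ripple and to the mean path.

**Proposition 4.** *Let $P\le\frac12$, and let a motion of order $m$ track a continuous reference $r$ within $\varepsilon$. Suppose that $|\dot q|,|\ddot q|\le s$ on $J$, with $s>0$. Write $n=n(\theta(t))$. Then:*

1. $\rho\le2\varepsilon+P^m$.
2. $\max_I|n\cdot\xi|\le C(\varepsilon+P\rho+P^2s)$.
3. *Along any sequence of such data with $P\to0$ and $\varepsilon+P^{m-1}\rho=o(s)$, we have $\max_I|n\cdot\dot q|=o(s)$.*

**Proof:** The ripple differs from $p-\Lambda_P*p$ by at most $2\varepsilon$. The latter has norm at most $P^m$. For $m=1$ this follows from $|\dot p|\le1$. For $m=2$ it follows from $|\ddot p|\le\sqrt2$ and the evenness of $\Lambda_P$. This proves part 1.

We also need to bound the ripple just outside $I$. By (1), $D_P\xi=P^2\ddot q-D_Pq$, so $|D_P\xi|\le2P^2s$ on $I$. Solving for the outer term of the second difference gives
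$$|\xi|\le\rho':=3\rho+2P^2s\quad\text{on }I+[-P,P]. \tag{12}$$

For part 2, fix $t\in I$ and $t'$ with $|t'-t|\le P$. The function
$$F(u)=n(\theta(u))\cdot(p(t')-p(u))$$
vanishes at $t'$. For almost every $u$ between $t$ and $t'$, the no-slip condition and $|\omega|\le1$ give
$$|\dot F(u)|\le|p(t')-p(u)|\le2\varepsilon+2\rho'+Ps.$$
Therefore $|n(\theta(t))\cdot(p(t')-p(t))|\le P(2\varepsilon+2\rho'+Ps)$. Averaging over $t'$ with weight $\Lambda_P(t-t')$ gives the same bound for $|n\cdot(p-\Lambda_P*p)|$. Part 2 follows.

For part 3, let $\psi$ be smooth with compact support in $(2,3)$, and put $G=\psi n$. Since $G\cdot\dot p=0$, integration by parts gives
$$\int\psi\,n\cdot\dot q=\int\dot G\cdot(p-r)+\int\dot G\cdot\xi.$$
The two terms on the right are at most $C_\psi\varepsilon$ and $C_\psi\rho$ in magnitude, where $C_\psi$ depends only on $\psi$.

For $m=2$, we can improve the second bound. The function $\dot G=\dot\psi\,n-\psi\,\omega\,h(\theta)$ is then Lipschitz, so $|\dot G-\Lambda_P*\dot G|\le C_\psi P$. Moreover, $\Lambda_P*\xi=q-\Lambda_P*q$ has norm at most $P^2s$ on $I$. By the evenness of $\Lambda_P$ and (12),
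$$\left|\int\dot G\cdot\xi\right|=\left|\int(\dot G-\Lambda_P*\dot G)\cdot\xi+\int\dot G\cdot(\Lambda_P*\xi)\right|\le C_\psi(P\rho'+P^2s).$$
For both orders, we obtain
$$\left|\int\psi\,n\cdot\dot q\right|\le C_\psi\left(\varepsilon+P^{m-1}\rho+P^2s\right). \tag{13}$$

The functions $n\cdot\dot q/s$ are bounded by one and are $2$-Lipschitz on $I$. By (13), every uniform limit point is orthogonal to all $\psi$ and hence is zero. The Arzelà–Ascoli theorem now gives uniform convergence to zero. ∎

We can now determine the best transit time.

**Theorem 1.** *There is a universal constant $C$ such that, for $m\in\{1,2\}$, $0\le\varepsilon\le1$ and $0<P\le1$, the optimal transit time over position planners satisfying A1–A3 obeys*
$$\frac{C^{-1}}{\sqrt\varepsilon+P^{2m-1}}\le\tau_{\rm pos}(\varepsilon,P)\le\frac{C}{\sqrt\varepsilon+P^{2m-1}}.$$

**Proof:** The upper bound follows from Proposition 2, using the faster of (6) and (7), or (7) if $\varepsilon=0$.

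Suppose that the lower bound fails. Then, for one value of $m$, there is a sequence of planners satisfying A1–A3 with $\tau(\sqrt\varepsilon+P^{2m-1})\to0$. All limits below are along this sequence. Since $\tau\ge\frac12$, we have $P\to0$, and (10) gives
$$\varepsilon=o(\sigma^2),\qquad\delta:=\frac{2\varepsilon+P^{2m-1}}{\sigma}\to0. \tag{14}$$

*Step 1: a quick turn needs a ripple.* Apply Proposition 3 with $y=\sigma\mathbf e_1$ and $z=\mathbf e_2-\mathbf e_1$. This gives a reference $r_0$ with
$$\dot q_0(2)=\sigma^2\mathbf e_1,\qquad\dot q_0(3)=\sigma^2\mathbf e_2,\qquad|\dot q_0|,|\ddot q_0|\le103\sigma^2\ \text{ on }J.$$
Let $\xi_0$ and $\rho_0$ be its ripple and ripple size, and set $\kappa=P^{m-1}\rho_0$.

Suppose that $\kappa=o(\sigma^2)$ along a subsequence. Apply Proposition 4(3), with $s=103\sigma^2$, to a motion tracking $r_0$. It gives $\sin\theta(2)\to0$ and $\cos\theta(3)\to0$. This is impossible, because $|\theta(3)-\theta(2)|\le1<\pi/2$. Hence $\rho_0>0$ eventually, and
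$$\sigma^2=O(\kappa),\qquad\varepsilon=o(\kappa),\qquad\varepsilon=o(\rho_0). \tag{15}$$

*Step 2: changing the mean velocity while keeping the ripple.* Fix $d\in\{\mathbf e_1,\mathbf e_2\}$. Proposition 3 with $y=d$ and $z=0$ gives a reference $r_d$ with $\dot q_d=\sigma d+O(\sigma^2)$ and $\ddot q_d=O(\sigma^2)$ on $J$. Define
$$\lambda=\frac{\kappa}{\sigma\sqrt\delta},\qquad s=2\lambda\sigma=\frac{2\kappa}{\sqrt\delta},\qquad r=(1-\lambda)r_0+\lambda r_d.$$
By Proposition 4(1),
$$\kappa\le P^{m-1}(2\varepsilon+P^m)\le\delta\sigma. \tag{16}$$
Thus $\lambda\le\sqrt\delta$, and eventually $r\in\mathcal R$.

Since $\kappa=o(s)$, (15) gives $\sigma^2=o(s)$. The mean path of $r$ therefore satisfies
$$\dot q=\tfrac s2\,d+o(s),\qquad\ddot q=o(s)\quad\text{uniformly on }J. \tag{17}$$
By Proposition 4(1) and the second inequality in (16), its ripple satisfies
$$\max_I|\xi-\xi_0|\le2\lambda(2\varepsilon+P^m)=2\rho_0\,\frac{P^{m-1}(2\varepsilon+P^m)}{\sigma\sqrt\delta}\le2\sqrt\delta\,\rho_0. \tag{18}$$
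In particular, its ripple size satisfies $\rho\le2\rho_0$ eventually.

*Step 3: the ripple must be parallel to both axes.* Take a motion tracking $r$. By (17), Proposition 4 eventually applies with this $s$. We have $\varepsilon+P^{m-1}\rho=O(\kappa)=o(s)$, so part 3 and (17) give
$$\max_I|n\cdot d|\to0. \tag{19}$$
Since $\sigma\le1$, we have $\delta\ge P^{2m-1}$, and so
$$P^2s=2\rho_0P^{m+1}/\sqrt\delta\le2\rho_0P^{3/2}=o(\rho_0).$$
Part 2, together with (15) and (18), now gives
$$\max_I|n\cdot\xi_0|=o(\rho_0). \tag{20}$$

Let $d'$ be the other basis vector. By (19), $|n\cdot d'|\to1$ uniformly on $I$. Since
$$n\cdot\xi_0=(n\cdot d)(d\cdot\xi_0)+(n\cdot d')(d'\cdot\xi_0),$$
equations (19) and (20) imply $\max_I|d'\cdot\xi_0|=o(\rho_0)$.

The function $\xi_0$ does not depend on $d$. Using both choices of $d$, we conclude that $\rho_0=\max_I|\xi_0|=o(\rho_0)$, a contradiction. ∎

The planner of [1] predicts the whole state. Requiring even a coarse prediction of the heading replaces $\sqrt\varepsilon$ by $\varepsilon$.

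**Theorem 2.** *There is a universal constant $C$ such that, for $m\in\{1,2\}$, $0\le\varepsilon\le1$ and $0<P\le1$, the optimal transit time over pose planners satisfying A1–A3 obeys*
$$\frac{C^{-1}}{\varepsilon+P^{2m-1}}\le\tau_{\rm pose}(\varepsilon,P)\le\frac{C}{\varepsilon+P^{2m-1}}.$$

**Proof:** The upper bound follows from Proposition 2, using (5) or (7).

If the lower bound fails, there is a sequence of pose planners with $\tau(\varepsilon+P^{2m-1})\to0$. Then $P\to0$ and $\varepsilon+P^{2m-1}=o(\sigma)$.

The position components of a pose planner satisfy A1–A3. For each $d\in\{\mathbf e_1,\mathbf e_2,-\mathbf e_1,-\mathbf e_2\}$, Proposition 3 therefore gives a pair $(r_d,\varphi_d)$ with $\dot q_d(2)=\sigma d$ and $|\ddot q_d|\le51\sigma^2$ on $J$. Join these four pairs cyclically by line segments, which lie in the planner by convexity.

Along this loop, $\dot q(2)$ winds once around the origin and has norm at least $\sigma/\sqrt2$. The real number $\varphi(2)$ varies continuously and returns to its initial value. Thus a continuous branch of $\arg\dot q(2)-\varphi(2)$ increases by $2\pi$. For some pair on the loop, $\dot q(2)$ is therefore parallel to $n(\varphi(2))$. A motion tracking this pair satisfies
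$$|n(\theta(2))\cdot\dot q(2)|\ge\sigma\cos(1)/\sqrt2. \tag{21}$$

On the other hand, Proposition 4 applies with $s=103\sigma$. Part 1 gives
$$\varepsilon+P^{m-1}\rho\le3\varepsilon+P^{2m-1}=o(s).$$
By part 3, the left side of (21) is $o(\sigma)$, a contradiction. ∎

## VI. Results

We apply the theorems to the MPC model (4) and a robot with bounded accelerations, so $m=2$. The lower-bound constants come from a compactness argument, and the upper-bound constants are not optimized. The conclusions below are therefore scaling laws, not numerical predictions for the hardware in [1].

**Prediction Horizon:** Let the matrices be constant, the constraints convex, and $T\le1$. Replace the fixed tube by any certificate that gives A2 for the pose, with $\varepsilon\le\frac14$.

Suppose that every equilibrium in a cell can be steered in $N$ steps to an equilibrium in each adjacent cell, with samples in the union of the two cells. This is the reachability condition proposed in [1] for its Assumption 2. The samples lie within $1.6$ of the current center. At any time, the reference is within $T/2+2\varepsilon\le1$ of its nearest sample. Concatenation thus gives A3 with $\tau=NT$, and Theorem 2 yields
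$$N\ \ge\ \frac{1}{C\,T\,(\varepsilon+T^3)}.$$
If only the position is certified, Theorem 1 gives the same bound with $\sqrt\varepsilon$ in place of $\varepsilon$.

**Model Order:** When $P\le\varepsilon^{1/6}$, the double integrator is optimal among position planners up to a constant factor. Longer integrator chains, splines with knot spacing $P$, and lifted linear models of any dimension cannot improve the order $\varepsilon^{-1/2}$ under A1–A3. When $P\le\varepsilon^{1/3}$, the single integrator is optimal among pose planners in the same sense.

**Planning Period:** With exact tracking, the optimal transit time has order $P^{-3}$. Shortening the hold time of a constant model therefore slows the best certifiable motion. More generally, a bounded transit time as $\varepsilon\to0$ requires a period bounded away from zero.

This condition is also sufficient, and it does not restrict how often the MPC is solved. Given a solver period $T\le1$, tune (7) to the hold time $P=T\lfloor1/T\rfloor>\frac12$ and constrain its input to be constant on blocks of that length. The constraints remain linear, the position error is zero, and the transit time is bounded independently of $T$.

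## VII. Conclusions

We determined, up to constant factors, the best transit time of a convex planner whose references can all be tracked by a unicycle. With bounded accelerations, it is $1/(\sqrt\varepsilon+P^3)$ for position planners and $1/(\varepsilon+P^3)$ for planners that also predict the heading within one radian. Small linear models attain both rates, and no larger model or better tracker can improve their order. Going faster requires a wider tube, a longer period, or a nonconvex set of certified references.
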